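\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Two-level Neural Networks Can Learn Globally Optimal Features\\ in Time Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

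\begin{abstract}
Mean-field theory shows that noisy gradient descent on an infinitely wide two-level network reaches a global minimizer, and Fang, Dong and Zhang argued that the limiting features are nearly optimal. The general quantitative versions of this theory need width or time exponential in the input dimension $d$. We remove the exponential cost for every Gaussian multi-index target. We train both layers in a single run of noisy gradient descent, with a small hidden-layer penalty that adapts to the covariance of the learned features. Suppose the target depends on $n$ unknown directions and has leap $\ell$, and the regularization strength satisfies $\lambda\le c\,d^{-\ell}$. Then the last iterate is within $\ep$ of the minimum regularized risk over networks of all widths. The width, number of steps and sample size are $(d/\lambda\ep)^{O(n)}$. No smoothness or non-degeneracy of the target is assumed. The same algorithm learns every Lipschitz ReLU network of bounded size, at any depth and with biases, in time polynomial in $d$ and $1/\ep$. With plain weight decay on the hidden layer, it still recovers the index space in polynomial time.
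\end{abstract}

\section{Introduction}

A two-level neural network (NN) differs from a random feature model because training moves its hidden layer. Fang, Dong and Zhang \cite{FDZ} described this difference in terms of a \emph{population} of features. They measured the quality of a population by the number of samples from it needed to represent the target. They proved that noisy gradient descent (NGD) at infinite width converges to the minimizer of a convex problem, and argued that under weak regularization the limiting population is nearly the best possible. They also proposed \emph{generative feature repopulation}, in which new features are drawn from a generative model fitted to the learned ones.

Their theory concerns infinite width and infinite time. Later work supplied rates, but for isotropic inputs in $\R^d$ the general guarantees cost $e^{\Omega(d)}$ in width or time. The reason is that these proofs need some neurons in every region of feature space, and a small cap of the sphere has exponentially small measure. This leaves the following question.

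\emph{Can an NN of polynomial width, trained by NGD for polynomially many steps, find the optimal feature population in high dimension?}

We answer yes for Gaussian inputs and every target that depends on a bounded number of unknown directions. The algorithm builds repopulation into the regularizer. Weight decay on the hidden layer is the negative log-likelihood of a fixed Gaussian, and we replace that Gaussian by one fitted to the current features. Our contributions are as follows.
\begin{itemize}
\item NGD reaches the global minimum of the regularized risk with polynomial width, time and sample size (Theorem~\ref{thm:global}). Its features are nearly optimal in the sense of \cite{FDZ} (Corollary~\ref{cor:features}). To our knowledge, no earlier global optimality theorem for two-level NNs is polynomial in $d$ and covers all multi-index targets.
\item The same algorithm learns all Lipschitz ReLU networks of bounded size in time $\poly(d,1/\ep)$, with no condition on their depth or weights (Theorem~\ref{thm:deep}). As far as we know, such a bound was previously available, for any algorithm, only with one hidden layer.
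\item With plain weight decay on the hidden layer, the learned features span the index space and have negligible mass outside it (Theorem~\ref{thm:index}).
\end{itemize}
The proofs use no log-Sobolev inequality and no infinite-width limit. We show that the last iterate is in equilibrium with respect to local moves, and that this is enough.

\medskip\noindent\textbf{Sketch.} Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:cont} and~\ref{sec:disc} introduce the convex problem and the finite algorithm. Section~\ref{sec:analysis} states the main results, and Section~\ref{sec:deep} applies them to deep targets. The longer proofs are in the appendices.

\medskip\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure, and $f_{\le K}$ is the projection of $f$ on polynomials of degree at most $K$. For matrices, $\|\cdot\|$ is the operator norm, and for measures, $\|\cdot\|_1$ is the total variation norm. We write $\R^{d+1}=\R^d\oplus\R e_0$ and denote its unit sphere by $\Sp$. For a subspace $V\subset\R^d$, $P_V$ is the orthogonal projection, $x_V=P_Vx$, and $V^+=V\oplus\R e_0$. Unless stated otherwise, $C$ is an absolute constant, and $\poly(X)$ is a quantity bounded by $X^C$.

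\section{Related Works}\label{sec:related}

\subsection{Mean-Field View}
Convergence at infinite width was studied in \cite{MMN,CB,FDZ}. Rates for the noisy dynamics follow from log-Sobolev inequalities \cite{NWS,Chizat}, whose constants degrade exponentially at low temperature. For multi-index targets this gives nearly optimal sample sizes, but for isotropic inputs the general running time bound is exponential in $d$ \cite{MWE}. Polynomial local rates are known for a single teacher neuron \cite{WMC}, and the stationary law is described in \cite{SWLS}. Wei, Lee, Liu and Ma \cite{WLLM} obtain polynomial time by re-initializing neurons uniformly. Their network is infinitely wide, and their argument uses exponentially rare neurons.

\subsection{Multi-index View}
Polynomial guarantees are known for particular targets, mostly with layer-wise training \cite{DLS,ABM}, and for models with an explicit low-dimensional bottleneck \cite{BBP}. The leap was introduced in \cite{ABM}. The closest global result is that of Zhou and Ge \cite{ZG}. They recover separated ReLU teachers with a non-degenerate second moment, using a three-stage algorithm whose middle stage is a convex program.

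Mousavi-Hosseini et al.\ \cite{MPGME} showed that strong weight decay drives the hidden weights into the index space. Tsikouras et al.\ \cite{TPMT} proved this at second-order stationary points for arbitrarily weak decay, by trading Gaussian input directions for biases. Our proof of (C3) below adapts their idea to Langevin dynamics. That property alone does not exclude the zero network or other suboptimal points.

\subsection{Local Stationarity View}
A slowly mixing chain quickly becomes stationary in a local sense. This was shown for Langevin algorithms in \cite{BCESZ} and used to solve optimization and inference problems in \cite{LMRRW}. Those results use a random time, and we obtain a last-iterate version from the analyticity of Markov semigroups \cite{Stein}. For training-loss bounds under Langevin dynamics at finite width, see \cite{TGHSS}. Fitting a covariance to learned features is an established idea \cite{AEP,RBPB,ZDDF}. Here it turns local stationarity into global optimality.

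\section{Continuous NN}\label{sec:cont}

Let $x\sim N(0,I_d)$, let $y$ be a real label, and put $f_*(x)=\E[y\,|\,x]$. We include biases by setting $\tx=x+2e_0$. (The proof needs this constant to exceed $1$.) With $\sigma(t)=\max(t,0)$, a finite signed measure $\mu$ on $\Sp$ defines
\begin{equation}\label{eq:Q}
f_\mu(x)=\int\sigma(w\cdot\tx)\,d\mu(w),\qquad
Q(\mu)=\tfrac12\|f_\mu-f_*\|^2+\lambda\|\mu\|_1,\qquad Q_*=\inf_\mu Q(\mu).
\end{equation}
By homogeneity, $Q_*$ is also the infimum, over finite networks $\sum_ja_j\sigma(\theta_j\cdot\tx)$ of all widths, of the risk plus the usual weight decay $\frac\lambda2\sum_j(a_j^2+|\theta_j|^2)$.

Given $\mu$, define the residual and its correlation with a feature by
\[
r=f_\mu-f_*,\qquad g(w)=\langle r,\sigma(w\cdot\tx)\rangle .
\]
Since $\|w\cdot\tx\|\le2|w|$, the function $g$ is $2\|r\|$-Lipschitz on $\R^{d+1}$. Convexity gives, for every $\mu'$,
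\begin{equation}\label{eq:gap}
Q(\mu)-Q(\mu')\le\big(\langle r,f_\mu\rangle+\lambda\|\mu\|_1\big)+\int(|g|-\lambda)\,d|\mu'| .
\end{equation}
The first term vanishes at stationary points. The difficulty is to show that $|g|\le\lambda$, up to a small error, at features far from all current neurons.

\section{Discrete NN}\label{sec:disc}

A network of width $m$ has parameters $z=(u_j,\theta_j)_{j\le m}$, with $u_j\in\R$ and $\theta_j\in\R^{d+1}$. We use normalized features $w_j=\theta_j/|\theta_j|$, and set
\[
\mu_z=\frac1m\sum_ju_j\delta_{w_j},\qquad f_z=f_{\mu_z}.
\]
The $w_j$ will be distinct almost surely, so $\|\mu_z\|_1=\frac1m\sum_j|u_j|$. For a temperature $\tau>0$, let $\psi(u)=\sqrt{\lambda^2u^2+\tau^2}$ be a smooth version of $\lambda|u|$. The second moment of the feature population and the fitted covariance are
\begin{equation}\label{eq:Gamma}
\Sigma=\frac1{\lambda m}\sum_j\psi(u_j)\,w_jw_j^\top,\qquad
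\Gamma=I+\Lambda\,(e_0e_0^\top+\chi\Sigma),
\end{equation}
where $\Lambda>0$ and $\chi\in\{0,1\}$. Given $M$ independent examples, the training objective is
\begin{equation}\label{eq:L}
\hat L(z)=\frac1{2M}\sum_{i=1}^M(f_z(x_i)-y_i)^2+\frac1m\sum_j\psi(u_j)
+\frac{\tau}{2m}\sum_j\big(\theta_j^\top\Gamma^{-1}\theta_j+\log\det\Gamma\big).
\end{equation}
For $\chi=0$ the last term is plain weight decay, with a smaller coefficient on the biases. For $\chi=1$ it is a multiple of the negative log-likelihood of the hidden weights under the generative model $N(0,\Gamma)$. We call this second case NGD \emph{with repopulation}.

\begin{algorithm}[h]
\caption{Noisy Gradient Descent}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $u_j\sim\mathrm{Unif}[-1,1]$ and $\theta_j\sim N(0,I_{d+1})$ independently
\FOR{$T/\Delta t$ steps}
\STATE $z\leftarrow z-\Delta t\,m\nabla\hat L(z)+\sqrt{2\tau\Delta t}\,\xi$, with a fresh $\xi\sim N(0,I)$
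\ENDFOR
\STATE Output $z$
\end{algorithmic}
\end{algorithm}

Let $n\ge1$ be the number of directions on which the target depends (Assumption~\ref{ass}), and let $\lambda,\ep\in(0,1]$. Throughout the paper we take an integer $N\ge C_0d/(\lambda\ep)$ and set
\begin{equation}\label{eq:param}
\Lambda=N^{11},\quad \tau=N^{-c_1n},\quad m=N^{c_2n},\quad T=N^{c_3n},\quad M=1/\Delta t=N^{c_4n}.
\end{equation}
Here $C_0,c_1,\dots,c_4$ are large absolute integers, and each $c_i$ is chosen large enough in terms of the previous ones. The total number of arithmetic operations is $N^{O(n)}$.

Let $\nu_\Gamma$ be the law of $\theta/|\theta|$ for $\theta\sim N(0,\Gamma)$. Its density with respect to the uniform law $dw$ is
\[
\nu_\Gamma(w)=(\det\Gamma)^{-1/2}(w^\top\Gamma^{-1}w)^{-(d+1)/2}.
\]
On $(\R\times\Sp)^m$, define the energy and the Gibbs probability measure by
\[
\cE=\tfrac12\|f_z-f_*\|^2+\frac1m\sum_j\psi(u_j),\qquad
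\Psi=\frac{m\cE}\tau-\sum_j\log\nu_\Gamma(w_j),\qquad \pi\propto e^{-\Psi}du\,dw .
\]
We do not show that the output is close to $\pi$. We show that its density relative to $\pi$ has a small gradient.

\begin{lemma}[Local Stationarity of NGD]\label{lem:local}
Under Assumption~\ref{ass}, the law of $(u_j,w_j)_{j\le m}$ at the output of Algorithm~\ref{alg} is within total variation distance $C/N$ of a probability measure $p=F\pi$ supported on $\cK=\{\cE\le20\}$, where $F\in W^{1,1}$ and
\[
\iota:=\int|\nabla F|\,d\pi\le\poly(m)/\sqrt T .
\]
\end{lemma}

\section{Analysis for Discrete NN}\label{sec:analysis}

\subsection{Optimal Criterion for Feature Representation}
Following \cite{FDZ}, the efficiency of a probability measure $\rho$ for representing $\mu\ll\rho$ is
\[
\mathcal V(\mu,\rho)=\int(d\mu/d\rho)^2\,d\rho .
\]
Averaging $m'$ features drawn from $\rho$, with weights $d\mu/d\rho$, approximates $f_\mu$ with mean squared error at most $4\mathcal V(\mu,\rho)/m'$. By Cauchy--Schwarz, $\mathcal V(\mu,\rho)\ge\|\mu\|_1^2$, with equality when $\rho\propto|\mu|$. The population learned by Algorithm~\ref{alg} is $\rho_z=|\mu_z|/\|\mu_z\|_1$.

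\subsection{Assumptions}
\begin{assumption}\label{ass}
We have $d\ge3$, $x\sim N(0,I_d)$ and $\E y^4\le1$. The function $f_*$ depends only on $x_U$, where $U\subset\R^d$ has dimension $n\ge1$ and no proper subspace of $U$ has this property.
\end{assumption}
We call $U$ the index space. Viewed as a function on $U\cong\R^n$, $f_*$ is called the link. We write $P$ for the orthogonal projection of $\R^{d+1}$ onto the complement of $U^+$.

For a subspace $V\subset U$, take an orthonormal basis of $U$ that extends one of $V$. Let $\Pi_V^{\ell,D}$ be the projection onto the span of the Hermite polynomials in $x_U$ that have total degree at most $D$ and degree between $1$ and $\ell$ in the coordinates orthogonal to $V$.

\begin{definition}[Leap, after \cite{ABM}]
The leap of $f_*$ is the least $\ell$ such that every proper subspace $V$ of $U$ has $\Pi_V^{\ell,D}f_*\ne0$ for some $D$.
\end{definition}

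Every target has a finite leap. Indeed, the sets $\{V:\Pi_V^{\ell,D}f_*\neq0\}$ are open and increase with $\ell$ and $D$. By minimality of $U$ they cover the compact set of proper subspaces. The same argument shows that, if $\ell$ is the leap, there are $D\ge\ell$ and $\omega>0$ depending only on the link with
\begin{equation}\label{eq:omega}
\|\Pi_V^{\ell,D}f_*\|\ge\omega\qquad\text{for all }V\subsetneq U .
\end{equation}
It also shows that there is a least $K_*$ with $\inf_{V\subsetneq U}\|\Pi_V^{K_*,K_*}f_*\|>0$.

\subsection{Convergence of NGD}
From now on $z$ is the output of Algorithm~\ref{alg} with the parameters \eqref{eq:param}, and $r$ and $g$ refer to $\mu_z$. Assumption~\ref{ass} is in force.

\begin{proposition}[Certificates]\label{prop:cert}
For $\chi\in\{0,1\}$, the following hold together with probability at least $1-C/N$.
\begin{itemize}
\item[(C1)] $\cE\le20$.
\item[(C2)] $\big|\langle r,f_z\rangle+\lambda\|\mu_z\|_1\big|\le1/N$.
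\item[(C3)] $\tr(P\Sigma)\le1/\Lambda$.
\item[(C4)] $\nu_\Gamma\{w:|g(w)|>\lambda+1/N\}\le N^{-9(n+1)}$.
\end{itemize}
\end{proposition}

Property (C3) says that the neurons carrying weight lie near $U^+$. Property (C4) says that the generative model almost never proposes a feature that would lower $Q$. The mechanism behind (C4) is that the energy of one neuron is almost linear in $|u_j|$. A typical neuron can therefore reach $u_j=0$ without crossing a barrier, and there its direction explores $\nu_\Gamma$ freely.

All the results below hold on the event of Proposition~\ref{prop:cert}. The first does not need repopulation.

\begin{theorem}[NGD Finds the Index Space]\label{thm:index}
Let $\chi\in\{0,1\}$ and $K\ge K_*$. There are $c,C'>0$, depending only on the link and $K$, such that for $\lambda\le c\,d^{-K}$, with probability at least $1-C/N$,
\[
\tr(P\Sigma)\le N^{-11},\qquad \min_{v\in U,\,|v|=1}v^\top\Sigma v\ge c\lambda,\qquad
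\|f_z-f_*\|^2\le\|f_*-(f_*)_{\le K}\|^2+C'\sqrt{\lambda d^K}.
\]
\end{theorem}

With repopulation, (C3) forces $\Gamma$ to be close to the identity in all but $n+1$ directions. Then $\nu_\Gamma$ gives polynomial mass to every cap in the span of the learned features, and (C4) becomes a uniform bound on that span.

\begin{proposition}[Optimality on the Learned Span]\label{prop:span}
Let $\chi=1$. If (C1)--(C4) hold, there is a subspace $V\subset U$ such that
\begin{align}
Q(\mu_z)&\le Q_*+\tfrac12\big\|f_*-\E[f_*\,|\,x_V]\big\|^2+\ep,\label{eq:oracle}\\
\|\Pi_V^{\ell,D}f_*\|&\le C_{n,D}\sqrt{\lambda d^{\ell}}\qquad\text{for all }1\le\ell\le D,\label{eq:closed}
\end{align}
where $C_{n,D}$ depends only on $n$ and $D$.
\end{proposition}

\begin{theorem}[Global Convergence in Polynomial Time]\label{thm:global}
Let $f_*$ have leap $\ell$. There is $c>0$, depending only on the link, such that for all $\lambda\le c\,d^{-\ell}$ and $\ep\in(0,1]$, NGD with repopulation satisfies
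\[
Q(\mu_z)\le Q_*+\ep
\]
with probability at least $1-C/N$. The width, number of steps and sample size can all be taken to be $(d/\lambda\ep)^{O(n)}$.
\end{theorem}
\begin{proof}
Take $D$ and $\omega$ from \eqref{eq:omega}, and $c<\min\{1,(\omega/C_{n,D})^2\}$. Then \eqref{eq:closed} forces $V=U$, and \eqref{eq:oracle} is the claim.
\end{proof}

We make two remarks.
\begin{itemize}
\item The accuracy $\ep$ may be much smaller than $\lambda$, and the exponent of $d$ does not depend on it. A kernel method needs $d^{\Omega(K)}$ samples to fit the part of degree $K$ \cite{GMMM}, so for a non-polynomial link its exponent diverges as $\ep\to0$.
\item The proof uses the data only through approximate population gradients. Correlational query algorithms need $d^{\Omega(\ell)}$ resources \cite{ABM}. For fixed $n$, the exponent therefore has the best possible order for a guarantee of this kind.
\end{itemize}

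\subsection{Near Optimal Feature Representation}
\begin{corollary}\label{cor:features}
In Theorem~\ref{thm:global} take $\ep=\lambda\delta$ with $\delta\in(0,1]$. Then every $\mu$ with $\|f_\mu-f_*\|\le\|f_z-f_*\|$ and every population $\rho\gg\mu$ satisfy
\[
\mathcal V(\mu_z,\rho_z)^{1/2}\le\mathcal V(\mu,\rho)^{1/2}+\delta .
\]
If $f_*=f_{\mu_*}$ and $B=\|\mu_*\|_1+\delta$, then $m'$ features drawn from $\rho_z$ approximate $f_*$ with mean squared error at most $2\lambda B+4B^2/m'$.
\end{corollary}
\begin{proof}
The inequality $Q(\mu_z)\le Q(\mu)+\lambda\delta$ gives $\|\mu_z\|_1\le\|\mu\|_1+\delta$, which implies the first claim. For $\mu=\mu_*$ it also gives $\|f_z-f_*\|^2\le2\lambda B$. Add the sampling variance.
\end{proof}
The comparison covers every representation of every function that fits as well as $f_z$, and not only the representation that was learned.

\section{Feature Repopulation for Deep Targets}\label{sec:deep}

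The constant $c$ in Theorem~\ref{thm:global} depends on the link. Proposition~\ref{prop:span} has no such dependence, so it also gives worst-case bounds over classes of targets.

\begin{theorem}[Learning Deep ReLU Networks]\label{thm:deep}
For each $k$ there is $C_k$ with the following property. Let $f_*$ be $1$-Lipschitz and computed by a ReLU network with at most $k$ units, of any depth and with biases. Let $\delta\in(0,1/2]$, $\lambda=(\delta/d)^{C_k}$ and $\ep=\delta^2/8$. Then NGD with repopulation has $\|f_z-f_*\|\le\delta$ with probability at least $1-C/N$. The width, number of steps and sample size can be taken to be $(d/\delta)^{O(kC_k)}$.
\end{theorem}

Chen, Klivans and Meka \cite{CKM} learn bias-free deep networks from noiseless labels in time that is a fixed polynomial in $d$ but exponential in $1/\delta$. Time $\poly(d,1/\delta)$ was known for one bias-free hidden layer \cite{CDGKM,DK}. Already in that case, the exponent of $d$ must grow with $k$ for correlational algorithms \cite{DKKZ}. The extra ingredient in our proof is that finitely many moments control a step function.

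\begin{lemma}[Moments of Step Functions]\label{lem:step}
For all $n$ and $H$ there are $K$ and $A$ such that the following holds. Let $h:\R^n\to[-1,1]$ be constant on each cell of an arrangement of at most $H$ affine hyperplanes. If $\E|h|\ge\delta$ with $\delta\in(0,1/2]$, then $\|h_{\le K}\|\ge\delta^A$.
\end{lemma}

\section{Conclusions}

For Gaussian multi-index targets, the optimal features predicted by mean-field theory can be reached by a finite network in polynomial time. The result has limits. It uses Gaussian inputs, the square loss and weak regularization, and the exponents are far from practical. We penalize the top layer in $\ell_1$, whereas \cite{FDZ} use an $\ell_2$ penalty that they argue has the same effect. We prove global optimality only with repopulation, and we do not know whether it holds for $\chi=0$.

\appendix

\section{Proofs in Section \ref{sec:analysis}}

The exponents hidden in $\poly(\cdot)$ never depend on $c_1,\dots,c_4$. By \eqref{eq:param} and Lemma~\ref{lem:local}, we may therefore make $\tau\poly(N^n)$ and $\poly(N)/(m\tau)$ smaller than any fixed power of $1/N$, and make $\iota\poly(m)$ smaller than $\tau^2$. On $\cK$ we have
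\[
2\|r\|\le13,\qquad \|\mu_z\|_1\le\tr\Sigma\le20/\lambda\le N,\qquad \|\Gamma\|\le3N^{12}.
\]
The standard facts (F1)--(F6) are stated in Appendix~\ref{app:back}.

\subsection{Proof of Proposition \ref{prop:cert}: Certificates}

We first prove an inequality for a single neuron. It says that if many features could lower the energy, then a locally stationary neuron is unlikely to have a small weight.

\begin{lemma}\label{lem:one}
Let $\nu$ be a probability measure on $\Sp$ with a smooth positive density, such that $\inf_c\int|\phi-c|\,d\nu\le C_\nu\int|\nabla\phi|\,d\nu$ for all $\phi$, where $C_\nu\ge1$. Let $1\le W\le W'/2$ and $S\ge1$. Let $G$ be a function on $[-W',W']\times\Sp$ with
\[
\big|G(u,w)-|u|\kappa_\pm(w)\big|\le2\quad\text{for }\pm u>0,\qquad |\kappa_\pm|\le S .
\]
Suppose $\nu\{\min(\kappa_+,\kappa_-)\le-A\}\ge\zeta$ with $A,\zeta>0$. If $F\ge0$ satisfies $\int Fe^{-G}du\,d\nu\le1$ and $\int|\nabla F|e^{-G}du\,d\nu\le\iota'$, then
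\[
\int_{|u|\le W}Fe^{-G}du\,d\nu\le C\Big[\frac W{W'}+\frac W\zeta\Big(\frac1A+C_\nu S\iota'\Big)\Big].
\]
\end{lemma}
\begin{proof}
We have $|G|\le3$ for $0<u\le1/S$. So $\phi=S\int_0^{1/S}F\,du$ satisfies $\int|\nabla\phi|\,d\nu\le CS\iota'$ and $\int|\phi-F(0,\cdot)|\,d\nu\le C\iota'$. Hence there is $c\ge0$ with
\begin{equation}\label{eq:flat}
\int|F(0,\cdot)-c|\,d\nu\le CC_\nu S\iota' .
\end{equation}
Fix $w$ and consider $u>0$; the case $u<0$ is symmetric. Put $\kappa=\kappa_+(w)$ and
\[
q(u)=F(u,w)e^{-\kappa u},\qquad \eta(w)=\int_0^{W'}|\partial_uF|e^{-\kappa u}du .
\]
Then $\iint q\,du\,d\nu\le e^2$, $\int\eta\,d\nu\le e^2\iota'$, and $q'=-\kappa q+e^{-\kappa u}\partial_uF$. If $\kappa\ge0$, then $q(u)\le F(0,w)+\eta(w)$. If $\kappa<0$, then $q(u)\le q(u')+\eta(w)$ for $u\le u'$, and we average over $u'\in[W,W']$. In both cases
\[
\int_0^Wq\le WF(0,w)+W\eta(w)+\frac{2W}{W'}\int_0^{W'}q .
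\]
By \eqref{eq:flat}, the integral in the lemma is at most $C(Wc+WC_\nu S\iota'+W/W')$.

It remains to bound $c$. If $\kappa\le-A$, then $F(u,w)\ge F(0,w)-\eta(w)$ and $e^{-\kappa u}\ge Au$. Thus $F(0,w)\le\eta(w)+\frac2A\int_0^1q$. Integrate this, or its analogue for $u<0$, over $\{\min\kappa_\pm\le-A\}$. With \eqref{eq:flat} we get $c\zeta\le C(1/A+C_\nu S\iota')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cert}]
By Lemma~\ref{lem:local} it suffices to work under $p$, where (C1) always holds. Step 1 derives two identities for linear changes of the input. Steps 2 and 3 use them to prove (C2) and (C3). Step 4 proves (C4).

\medskip\noindent\textbf{Step 1.} For a $(d+1)\times(d+1)$ matrix $A$ with $\|A\|\le1$, let $Y_A$ be the vector field that generates the flow
\[
(u_j,w_j)\mapsto\big(u_j|e^{tA}w_j|,\ e^{tA}w_j/|e^{tA}w_j|\big),\qquad j\le m .
\]
By homogeneity, this flow replaces the input $\tx$ of the network by $e^{tA^\top}\tx$. Put $B_A=\frac\tau m(Y_A\Psi-\dv Y_A)$. For locally Lipschitz $\phi$, integration by parts gives
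\[
\E_p\Big[\phi B_A-\frac\tau mY_A\phi\Big]=\frac\tau m\int\phi\,Y_AF\,d\pi .
\]
On $\cK$, both $|Y_A|$ and $|B_A|$ are at most $\poly(m)$. We take $\phi=1$, and also $\phi=B_A$ when $B_A$ is locally Lipschitz. This yields
\begin{equation}\label{eq:ibp}
|\E_pB_A|\le\tau,\qquad \Big|\frac m\tau\E_pB_A^2-\E_pY_AB_A\Big|\le\tau .
\end{equation}
We have $\dv Y_A=\sum_j(\tr A-d\,w_j^\top Aw_j)$, and
\begin{equation}\label{eq:psi}
\max(0,\psi-\tau)\le u\psi'(u)\le\lambda|u|\le\psi,\qquad 0\le u^2\psi''(u)\le\tau .
\end{equation}
It follows that on $\cK$ the first two derivatives along $Y_A$ of $\Gamma$, and hence of each $\log\nu_\Gamma(w_j)$, are at most $\poly(N)$. Therefore
\begin{equation}\label{eq:B}
B_A=Y_A\cE+O(\tau\poly(N)),\qquad Y_AB_A=Y_A^2\cE+O(\tau\poly(N)).
\end{equation}

\medskip\noindent\textbf{Step 2.} Take $A=I$. The function $Y_I\cE$ is locally Lipschitz and equals $\langle r,f_z\rangle+\lambda\|\mu_z\|_1+O(\tau)$. Also $|Y_I^2\cE|\le C$ on $\cK$. By \eqref{eq:ibp} and \eqref{eq:B}, $\E_pB_I^2\le C\tau/m$. Markov's inequality gives (C2) with probability at least $1-1/N$.

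\medskip\noindent\textbf{Step 3.} Let $v$ range over an orthonormal basis of the range of $P$. Write $Y_v$ for the field with $A=e_0v^\top/2$, which translates $x$ by $tv$. Write $Z$ for the field with $A=-P$, which multiplies $Px$ by $e^{-t}$. Neither map changes $f_*$. So, for $J=\frac12\|r\|^2$, we may move the derivatives onto the Gaussian density:
\[
Y_vJ=\tfrac12\E[r^2\,v\cdot x],\qquad Y_v^2J=\tfrac12\E[r^2((v\cdot x)^2-1)],\qquad ZJ=-\sum_vY_v^2J .
\]
The first formula shows that $Y_vJ$ is locally Lipschitz. The last shows that the operator $\mathcal D=Z+\sum_vY_v^2$ annihilates $J$.

Along $Y_v$, the length $|e^{tA}w|=|w+t(v\cdot w)e_0/2|$ has, at $t=0$, first derivative at most $|v\cdot w|/2$ in absolute value and second derivative at most $(v\cdot w)^2/4$. Along $Z$, its first derivative is $-|Pw|^2$. By \eqref{eq:psi},
\[
\mathcal D\psi(u_j)\le-\tfrac34|Pw_j|^2\psi(u_j)+\tau,\qquad\text{so}\qquad
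\mathcal D\cE\le-\tfrac34\lambda\tr(P\Sigma)+\tau .
\]
On the other hand, \eqref{eq:ibp}, \eqref{eq:B} and $B_A^2\ge0$ give $\E_p\mathcal D\cE\ge-\tau\poly(N)$. Hence $\E_p\tr(P\Sigma)\le\tau\poly(N)$, and (C3) holds with probability at least $1-1/N$.

\medskip\noindent\textbf{Step 4.} Put $\zeta=\frac12N^{-9(n+1)}$, $W=40/\lambda$ and $W'=NW$. Let $g_j$ and $\Gamma_j$ be $g$ and $\Gamma$ with the term of neuron $j$ omitted. Let $\mathcal B_j$ be the event, determined by the other neurons, that
\[
\sup_{\Sp}|g_j|\le14,\qquad \|\Gamma_j\|\le3N^{12},\qquad \nu_{\Gamma_j}\{|g_j|>\lambda+1/(2N)\}\ge\zeta .
\]
Fix the other neurons and write $(u,w)=(u_j,w_j)$, with $|u|\le W'$. Then $\Gamma=\Gamma_j+t\,ww^\top$, where $t=\chi\Lambda\psi(u)/(\lambda m)\le\poly(N)/m$. Since $\Gamma_j\succeq I$, the first two $t$-derivatives of $\log\nu_{\Gamma_j+tww^\top}(w')$ are $O(d)$, uniformly in $w'$ and $t\ge0$. In particular $\nu_{\Gamma_j}\ge\nu_\Gamma/2$. Also $\sup_\Sp|g-g_j|\le4W'/m\le1/(2N)$.

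On $\cK$ at least half of the neurons have $|u_j|\le W$. If (C4) fails, then $\mathcal B_j$ holds for each of them. Thus
\begin{equation}\label{eq:count}
p\{\text{(C4) fails}\}\le\frac2m\sum_jp\big(\mathcal B_j\cap\{|u_j|\le W\}\big).
\end{equation}
We have $mJ=\mathrm{const}+ug_j(w)+O(u^2/m)$. Taylor expansion in $t$ gives $\Psi=\mathrm{const}-\log\nu_{\Gamma_j}(w)+G(u,w)$, where
\[
G=\frac{ug_j(w)+\psi(u)}\tau+\frac{\beta(w)\psi(u)}\lambda+O\Big(\frac{\poly(N)}{m\tau}\Big),\qquad |\beta|\le Cd\Lambda .
\]
Since $0\le\psi(u)-\lambda|u|\le\tau$, on $\mathcal B_j$ Lemma~\ref{lem:one} applies to the conditional law of $(u,w)$, with
\[
\nu=\nu_{\Gamma_j},\qquad \kappa_\pm=\frac{\lambda\pm g_j}\tau+\beta,\qquad S=\frac{16}\tau,\qquad A=\frac1{4N\tau}.
\]
The law $\nu_{\Gamma_j}$ is the image of the uniform law under a $\|\Gamma_j\|^{1/2}$-Lipschitz map of $\Sp$, so $C_\nu\le\poly(N)$ by (F2). The conditional values of $\iota'$ have mean at most $\iota$. Each term in \eqref{eq:count} is therefore at most
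\[
C\big[1/N+(W/\zeta)(4N\tau+\iota\poly(m))\big]\le C/N .\qedhere
\]
\end{proof}

\subsection{Two Consequences of the Certificates}

Assume (C1)--(C4). Let $V$ be either $\{0\}$ or, if $\chi=1$, the \emph{learned span}: the span of the eigenvectors of $P_U\Sigma P_U$ with eigenvalue at least $N^{-4}$.

\begin{lemma}\label{lem:dom}
If $0\preceq A\preceq N^4P_{V^+}$, then $\nu_{I+A}\{|g|>\lambda+1/N\}\le N^{-2(n+1)}$.
\end{lemma}
\begin{proof}
Let $V$ be the learned span and $\xi\in\R^{d+1}$. Writing $\xi_U=\xi-\xi_0e_0-P\xi$ and using (C3),
\[
N^{-4}|\xi_V|^2\le\xi_U^\top\Sigma\xi_U\le3\big(\xi^\top\Sigma\xi+N\xi_0^2+|\xi|^2/\Lambda\big)\le\frac{3N}\Lambda\,\xi^\top\Gamma\xi .
\]
Also $\Gamma\succeq\Lambda e_0e_0^\top$. For either choice of $V$ we get $\Gamma\succeq\frac16N^6P_{V^+}\succeq dN^4P_{V^+}$. Averaging this with $\Gamma\succeq I$ gives $\Gamma\succeq\Gamma':=(1-\frac1d)(I+A)$. Comparing Gaussian densities,
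\[
\nu_{I+A}=\nu_{\Gamma'}\le(\det\Gamma/\det\Gamma')^{1/2}\,\nu_\Gamma .
\]
Here $\det\Gamma'\ge1/8$. Fischer's inequality for $U^+$ and its complement gives
\[
\det\Gamma\le(3N^{12})^{n+1}e^{\Lambda\tr(P\Sigma)}\le e\,(3N^{12})^{n+1}.
\]
Thus $\nu_{I+A}\le N^{7(n+1)}\nu_\Gamma$, and (C4) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $q$ be a polynomial in $x_U$ of degree at most $D$, and of degree at most $\ell$ in the coordinates orthogonal to $V$. Then $|\langle r,q\rangle|\le C_{n,D}\sqrt{\lambda d^\ell}\,\|q\|$.
\end{lemma}
\begin{proof}
Put $s^2=1/(2d(n+1))$ and $A=dP_V+(4/s^2-1)e_0e_0^\top$, and let $\theta\sim N(0,s^2(I+A))$. Write $\theta\cdot\tx=a\cdot x+b$. Then $a$ and $b$ are independent, $\E|a|^2\le1/2$ and $b\sim N(0,16)$. Since $g$ is positively homogeneous, Lemma~\ref{lem:dom} and Cauchy--Schwarz give
\begin{equation}\label{eq:avg}
\E_{a,b}\,|\langle r,\sigma(a\cdot x+b)\rangle|\le C\lambda .
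\end{equation}
Let $\phi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ be the hat function, and put $k_a(t)=\langle r,\phi(a\cdot x-t)\rangle$. By \eqref{eq:avg}, $\E_a\int|k_a(t)|e^{-t^2/10}dt\le C\lambda$. If $|a|\le1$, then
\[
|k_a(t)|\le\|r\|\Pr(|a\cdot x|\ge|t|-1)^{1/2}\le Ce^{-t^2/5}.
\]
Convolution with $\phi$ is invertible on polynomials of degree at most $D$. So for $j\le D$ there is a polynomial $\tilde q_j$ with $(a\cdot x)^j=\int\tilde q_j(t)\phi(a\cdot x-t)\,dt$. Put $R_j(a)=\langle r,(a\cdot x)^j\rangle$. For $|a|\le1$,
\[
|R_j(a)|\le C\int|\tilde q_j|\,|k_a|^{1/2}e^{-t^2/10}dt\le C_D\Big(\int|k_a|e^{-t^2/10}dt\Big)^{1/2}.
\]
Hence $\E[R_j(a)^2;\,|a|\le1]\le C_D\lambda$. The event $|a|\le1$ has probability at least $1/2$ and $R_j$ is a polynomial, so (F3) gives $\E R_j(a)^2\le C_D\lambda$.

Use coordinates adapted to $V\subset U$. The coordinates $a_i$ are independent, with standard deviations $s_i\ge s\sqrt d$ in $V$ and $s_i=s$ elsewhere. For $|\alpha|=j$, the coefficient of the monic Hermite polynomial $\prod_i\mathrm{He}_{\alpha_i}(a_i/s_i)$ in $R_j$ is $\frac{j!}{\alpha!}\langle r,x^\alpha\rangle\prod_is_i^{\alpha_i}$. It is at most $C_D\sqrt\lambda$ in absolute value. Thus $|\langle r,x^\alpha\rangle|\le C_{n,D}\sqrt{\lambda d^\ell}$ for every monomial of $q$. Equivalence of norms on polynomials of degree at most $D$ in $n$ variables gives the claim.
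\end{proof}

We also record that for every subspace $V'\subset\R^d$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:grad}
\big\|\,|P_{V'}\nabla f_z|\,\big\|\le\frac1m\sum_j|u_j||P_{V'}w_j|\le\sqrt{\tr\Sigma\cdot\tr(P_{V'}\Sigma)} .
\end{equation}

\subsection{Proof of Theorem \ref{thm:index}: NGD Finds the Index Space}
\begin{proof}
The first claim is (C3). Lemma~\ref{lem:mom} with $V=\{0\}$ and $\ell=D=K$ shows that the projection of $r$ on polynomials in $x_U$ of degree at most $K$ has norm at most $\eta:=C_{n,K}\sqrt{\lambda d^K}$. By (C2),
\[
\|r\|^2=\langle r,f_z\rangle-\langle r,f_*\rangle\le1/N+\eta+\|r\|\,\|f_*-(f_*)_{\le K}\| ,
\]
which gives the third claim.

For a unit vector $v\in U$, put $\Pi=\Pi^{K,K}_{U\cap v^\perp}$. As $K\ge K_*$, we have $\|\Pi f_*\|\ge\omega'$ for some $\omega'>0$ depending only on the link. The Hermite expansion gives $\|\partial_vf_z\|\ge\|\Pi f_z\|\ge\omega'-\eta$, which is at least $\omega'/2$ when $c$ is small. Now \eqref{eq:grad} and $\tr\Sigma\le20/\lambda$ give $v^\top\Sigma v\ge\lambda\omega'^2/80$.
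\end{proof}

\subsection{Proof of Proposition \ref{prop:span}: Optimality on the Learned Span}
\begin{proof}
Let $V$ be the learned span.

\medskip\noindent\textbf{Step 1: $|g|\le\lambda+2/N$ on $\Sp\cap V^+$.} Suppose this fails at $w$. Then $|g|>\lambda+1/N$ within distance $1/(13N)$ of $w$. Take $A=N^4P_{V^+}$. A sample from $N(0,I+A)$ has the form $\sqrt{1+N^4}\,\xi+\xi'$, with $\xi$ and $\xi'$ independent standard Gaussians in $V^+$ and its complement. Consider the independent events
\[
\big|\xi/|\xi|-w\big|\le1/(30N),\qquad |\xi|\ge1/2,\qquad |\xi'|\le2\sqrt d .
\]
By the volumetric covering bound, they hold together with probability at least $\frac14(90N)^{-(n+1)}$. When they do, the direction of the sample is within $1/(30N)+8\sqrt d/N^2\le1/(15N)$ of $w$. This contradicts Lemma~\ref{lem:dom}.

\medskip\noindent\textbf{Step 2: proof of \eqref{eq:oracle}.} Let $\mu'$ be supported on $\Sp\cap V^+$. If $\|\mu'\|_1\le1/(2\lambda)$, then \eqref{eq:gap}, (C2) and Step 1 give
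\[
Q(\mu_z)\le Q(\mu')+1/N+1/(\lambda N)\le Q(\mu')+\ep .
\]
Otherwise $Q(\mu')\ge1/2\ge Q(0)$, so the same bound follows from the case $\mu'=0$.

Now let $\mu$ be arbitrary. For $w=w_V+w'+w_0e_0\in\Sp$, with $w'\perp V^+$, and a scalar $\xi\sim N(0,1)$,
\[
\E[\sigma(w\cdot\tx)\,|\,x_V]=\E_\xi\,\sigma(\theta_\xi\cdot\tx),\qquad \theta_\xi=w_V+(w_0+|w'|\xi/2)e_0 .
\]
Here $\theta_\xi\in V^+$ and $\E|\theta_\xi|\le1$. So $\E[f_\mu\,|\,x_V]=f_{\mu'}$ for some $\mu'$ on $\Sp\cap V^+$ with $\|\mu'\|_1\le\|\mu\|_1$. By Pythagoras, $Q(\mu')\le Q(\mu)+\frac12\|f_*-\E[f_*\,|\,x_V]\|^2$. This proves \eqref{eq:oracle}.

\medskip\noindent\textbf{Step 3: proof of \eqref{eq:closed}.} Write $\Pi=\Pi_V^{\ell,D}$. The Gaussian Poincar\'e inequality and \eqref{eq:grad} give
\[
\|\Pi f_z\|\le\|f_z-\E[f_z\,|\,x_V]\|\le\sqrt{N(nN^{-4}+N^{-11})}\le2/N\le\sqrt\lambda .
\]
Lemma~\ref{lem:mom} with $q=\Pi r$ gives $\|\Pi r\|\le C_{n,D}\sqrt{\lambda d^\ell}$. Finally, $f_*=f_z-r$.
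\end{proof}

\section{Proofs in Section \ref{sec:disc}}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $L=\E\hat L$. On $\{z:\theta_j\ne0\text{ for all }j\}$ consider the diffusion
\[
dz_t=b(z_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad b=-m\nabla L,
\]
started as in Algorithm~\ref{alg}, and let $\cL$ be its generator. We compare the algorithm with $z_T$ in Step 1, bound the energy in Step 2, and bound the gradient of the density in Steps 3 and 4.

\medskip\noindent\textbf{Step 1.} Put
\[
\cW_1=\sum_j|\theta_j|^2,\qquad \cW_2=\sum_j|\theta_j|^{-1},\qquad \cW_3=\Big(1+\sum_ju_j^2\Big)^{1/2},\qquad \cW=\cW_1+\cW_2+\cW_3 .
\]
By (F4), the map $w\mapsto\mathbf 1\{w\cdot\tx>0\}\,\tx$ is $\frac18$-H\"older from $\Sp$ to $L^2$, with constant $C\sqrt d$. So on $\{\cW\le R\}$ the drift $b$ is bounded and $\frac18$-H\"older, with constants $\poly(mR)$.

Both $f_z$ and $\Gamma$ depend on $\theta_j$ only through $w_j$. The radial part of the drift of $\theta_j$ is therefore that of $-\tau\Gamma^{-1}\theta_j$. Since $\Gamma\succeq I$ and $d\ge3$,
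\[
\cL\cW_1\le2\tau m(d+1),\qquad \cL\cW_2\le\tau\sum_j\big((2-d)|\theta_j|^{-3}+|\theta_j|^{-1}\big)\le\tau m .
\]
Using $-\langle r,f_z\rangle\le\frac14$, $u\psi'(u)\ge0$ and $\|\partial_{u_j}\Gamma\|\le\Lambda/m$, we also get $\cL\cW_3\le\poly(m)(1+\cW_1)$. Apply optional stopping first to $\cW_1$ and then to $\cW$. It follows that the diffusion does not explode, and that for some $R=\poly(T)$ it leaves $\{\cW\le R\}$ by time $T$ with probability at most $1/N$.

Let $\hat b=-m\nabla\hat L$. On $\{\cW\le R\}$, each coordinate of $\hat b-b$ is a linear combination, with total coefficient $\poly(T)$, of sampling errors of the functions
\[
\mathbf 1\{w\cdot\tx>0,\ w'\cdot\tx>0\}\,\tx_i\tx_k\qquad\text{and}\qquad\mathbf 1\{w\cdot\tx>0\}\,y\,\tx_i .
\]
By (F5), $\eta=\sup_{\cW\le R}|\hat b-b|$ has mean at most $\poly(T)/\sqrt M$.

Condition on the data. Interpolate the algorithm in continuous time by freezing its drift on each step, and switch to the drift $b$ when it leaves $\{\cW\le R\}$. By Girsanov's theorem, the relative entropy of the diffusion with respect to this process is at most
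\[
\frac1{4\tau}\E\int_0^{T\wedge t_{\rm exit}}\big|b(z_t)-\hat b(z_{\Delta t\lfloor t/\Delta t\rfloor})\big|^2dt\le\poly(T)\big((\Delta t)^{1/8}+\eta^2\big),
\]
where the expectation is under the diffusion. Apply Pinsker's inequality, add the exit probability, and average over the data. For large $c_4$, the output of the algorithm is within $C/N$ of $z_T$ in total variation.

\medskip\noindent\textbf{Step 2.} The diffusion is reversible with respect to the measure
\[
\tilde\pi=e^{-m\cE/\tau}\prod_jN(\theta_j;0,\Gamma)\,du\,d\theta ,
\]
where $N(\cdot\,;0,\Gamma)$ denotes the Gaussian density. From $\|\Gamma\|\le1+\Lambda(1+\cE/\lambda)$ and the smallness of $\tau$, both $\nu_\Gamma(w)$ and $(\det\Gamma)^{1/2}$ are at most $\|\Gamma\|^{(d+1)/2}\le e^{(1+\cE)/4\tau}$. Integrating out the radii $|\theta_j|$ gives
\begin{equation}\label{eq:expmom}
\int e^{m\cE/2\tau}d\tilde\pi\le e^{m/4\tau}\Big(\int e^{-\lambda|u|/4\tau}du\Big)^m\le e^{m/4\tau}.
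\end{equation}
At initialization $\cE\le6$, and $N(\theta;0,I)\le(\det\Gamma)^{1/2}N(\theta;0,\Gamma)$. So the law of $z_0$ is at most $e^{8m/\tau}\tilde\pi$. By invariance of $\tilde\pi$, the same holds for $z_T$. With \eqref{eq:expmom}, this gives
\begin{equation}\label{eq:tail}
\Pr\{\cE(z_T)>19\}\le e^{-m/\tau}.
\end{equation}

\medskip\noindent\textbf{Step 3.} Let $\pi'$ be the normalization of $\tilde\pi$, and let $H_t$ be the density of $z_t$ relative to $\pi'$. By Step 2, $H_t\le e^{K_0}$ with $K_0=9m/\tau$. Put $a=1+1/K_0$, so that $\|H_t\|_{L^a(\pi')}\le e$. By (F1), $\|\cL H_T\|_{L^a(\pi')}\le eK_0/T$. The Dirichlet form of $\cL$ is $\tau\int|\nabla\cdot|^2d\pi'$. Testing against $(1+H_T)^{a-1}$ and using H\"older's inequality,
\begin{equation}\label{eq:fisher}
\int\frac{|\nabla H_T|^2}{1+H_T}d\pi'\le\int(1+H_T)^{a-2}|\nabla H_T|^2d\pi'
=-\frac{K_0}\tau\int(1+H_T)^{a-1}\cL H_T\,d\pi'\le\frac{CK_0^2}{\tau T}.
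\end{equation}

\medskip\noindent\textbf{Step 4.} Let $\varsigma_j=(\theta_j^\top\Gamma^{-1}\theta_j)^{1/2}$. In the coordinates $(u,w,\varsigma)$, the measure $\pi'$ is the product of $\pi$ and $m$ chi distributions with $d+1$ degrees of freedom. The density $\bar H$ of $(u,w)$ at time $T$ relative to $\pi$ is thus the average of $H_T$ over $\varsigma$. On $\cK$, the derivative of $z$ with respect to $(u,w)$ is at most $\poly(m)(1+|\varsigma|)$. Jensen's inequality gives
\[
\tfrac14\int|\varsigma|^2H_T\,d\pi'\le K_0+\log\int e^{|\varsigma|^2/4}d\pi'\le\poly(m).
\]
By \eqref{eq:fisher} and Cauchy--Schwarz, $\int_\cK|\nabla\bar H|\,d\pi\le\poly(m)/\sqrt T$.

Let $\phi:\R\to[0,1]$ be a smooth cutoff equal to $1$ below $19$ and to $0$ above $20$, and let $F$ be the normalization of $\phi(\cE)\bar H$. On $\cK$ we have $|\nabla\cE|\le\poly(m)$. By \eqref{eq:tail}, the cutoff changes the law by at most $2e^{-m/\tau}$ and adds at most $\poly(m)e^{-m/\tau}$ to the gradient bound. As $e^{-m/\tau}\le1/T$ for large $C_0$, the lemma follows.
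\end{proof}

\section{Proofs in Section \ref{sec:deep}}

\subsection{Proof of Lemma \ref{lem:step}: Moments of Step Functions}
\begin{proof}
We prove a stronger statement by induction on $n$, for all $H$ at once.

\smallskip\noindent\emph{Claim.} Let $L_1,\dots,L_H$ be affine functions with $\|L_i\|=1$, repetitions allowed, and put $R=\prod_iL_i$. Let $h$ be a function of their signs with $|h|\le1$ and $\E|h|\ge\delta$. Then some nonzero polynomial $p$ of degree at most $K(n,H)$ is divisible by $R$ and satisfies $|\E hp|\ge\delta^{A(n,H)}\|p\|$.

\smallskip The case $n=0$ is trivial. In this proof all constants depend on $n$ and $H$. We use that $\|p_1p_2\|$ is comparable to $\|p_1\|\|p_2\|$ for polynomials of bounded degree.

\medskip\noindent\textbf{Step 1: separated forms.} Suppose that $\E|h|\ge\eta$, where $\eta$ is below a small constant, and that any two of the forms $\pm L_i$ are equal or at distance at least $\eta$. We find $p$ divisible by $R$ with $|\E hp|\ge\eta^{A'}\|p\|$, for a constant $A'\ge1$.

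If $\E|h-\E h|\le\eta^3$, take $p=R^2$. Then $|\E hp|\ge c\eta-C\eta^{3/2}$, which suffices.

Otherwise, by (F2), $h$ has a large jump across one of the hyperplanes. Choose orthonormal coordinates $x=(t,x')$ in which it is $\{t=t_0\}$. If $J(x')$ is the jump and $\gamma$ is the standard normal density, then $\gamma(t_0)\E|J|\ge c\eta^3$. Hence $\gamma(t_0)\ge\eta^4$, $\E|J/2|\ge\eta^4$ and $|t_0|\le1/\eta$.

Write $R=\mathrm{const}\cdot(t-t_0)^aS$, where $S$ is the product of the forms not proportional to $t-t_0$. Put $S_0(x')=S(t_0,x')$. By separation, each factor of $S_0$ has norm between $c\eta$ and $C/\eta$, and $J$ is a function of the signs of these factors. Apply the claim in dimension $n-1$ to $J/2$, with each factor normalized and repeated $2a+2$ times. We obtain a nonzero polynomial $q(x')$ of bounded degree with
\[
|\E[J\,qS_0^{2a+2}]|\ge\eta^{C}\|q\| .
\]
Let $\mathcal T(t)$ be the Taylor polynomial of degree $a$ of $e^{(t^2-t_0^2)/2}$ at $t_0$. Define
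\[
\Phi=q\,\mathcal T\,\big[S_0^{2a+2}-(S_0^2-S^2)^{a+1}\big],\qquad p=\partial_t\Phi-t\Phi=\gamma(t)^{-1}\partial_t(\gamma(t)\Phi).
\]
The bracket is divisible by $S^2$, so $S$ divides $p$. Also
\[
\gamma(t)\Phi=\gamma(t_0)\,qS_0^{2a+2}+O(|t-t_0|^{a+1}),
\]
so $(t-t_0)^a$ divides $p$. These two factors are coprime, and hence $R$ divides $p$. Since $\Phi$ vanishes on all the other hyperplanes, integration by parts in $t$ gives
\[
|\E hp|=\gamma(t_0)\,|\E[J\,qS_0^{2a+2}]|\ge\eta^{C+4}\|q\| .
\]
Finally $\|p\|\le\eta^{-C}\|q\|$, which completes this step.

\medskip\noindent\textbf{Step 2: general forms.} We merge nearby forms across a gap of scales, in the spirit of the clustering in \cite{CDGKM}. Let $\eta_0=c\delta$ with $c$ small, and $\eta_{i+1}=\eta_i^{8A'}$. For some $i\le H^2$, none of the distances $\min_\pm\|L_j\pm L_k\|$ lies in $(\eta_{i+1},\eta_i]$. Put $\eta=\eta_i$. Being within $\eta^{8A'}$ up to sign is then an equivalence relation on the forms.

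Replace each form by the representative of its class, with the appropriate sign. This changes $R$ to $R'$, and $h$ to the same function $h'$ of the new signs. (On sign patterns where $h$ was not defined, set it to $0$.) We have $\|R-R'\|\le C\eta^{8A'}$, and (F4) gives $\|h-h'\|\le C\eta^{2A'}$. In particular $\E|h'|\ge\eta$. Step 1 gives $p'=R'q'$ with $|\E h'p'|\ge\eta^{A'}\|p'\|$. Then $p=Rq'$ satisfies $|\E hp|\ge\frac12\eta^{A'}\|p\|$. As $\eta\ge\delta^{C}$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}: Learning Deep ReLU Networks}
\begin{proof}
The index space has dimension $n\le k$. For each unit and each activation pattern of the earlier units, the input of that unit is affine in $x$. Restricting to $U$, we see that $f_*$ is affine on the cells of an arrangement of at most $H=k2^k$ hyperplanes. Take $K$ and $A$ from Lemma~\ref{lem:step}, maximized over $n\le k$, and take $V$ from Proposition~\ref{prop:span}.

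Let $v\in U$ be a unit vector orthogonal to $V$. Then $h=\partial_vf_*$ is a step function bounded by $1$. By \eqref{eq:closed}, for large $C_k$,
\[
\|h_{\le K}\|\le\sqrt{K+1}\,\|\Pi_V^{K+1,K+1}f_*\|<(\delta^2/8k)^A .
\]
Lemma~\ref{lem:step} gives $\|h\|^2\le\E|h|\le\delta^2/8k$. Summing over an orthonormal basis and using the Gaussian Poincar\'e inequality, $\|f_*-\E[f_*\,|\,x_V]\|^2\le\delta^2/8$.

Apply (F6) to $f_*$ on the ball of radius $R=C_k'/\delta$ in $U$, with accuracy $\delta/4$. This gives a measure $\mu$ on $\Sp\cap U^+$ whose norm is polynomial in $R$. Outside the ball, $f_\mu$ and $f_*$ grow at most linearly, while the Gaussian tail is exponentially small. For large $C_k'$ we get $\|f_\mu-f_*\|^2\le\delta^2/8$. Hence $Q_*\le Q(\mu)\le\delta^2/8$ for large $C_k$. Now \eqref{eq:oracle} gives
\[
\tfrac12\|f_z-f_*\|^2\le\delta^2/8+\delta^2/16+\delta^2/8<\delta^2/2 .\qedhere
\]
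\end{proof}

\section{Background}\label{app:back}

\begin{itemize}
\item[(F1)] \emph{Analyticity} \cite[Chapter III]{Stein}. For $1<a\le2$, a symmetric Markov semigroup $e^{t\cL}$ extends to an analytic family of contractions on $L^a$ in the sector $|\arg t|<\pi(1-1/a)$. Cauchy's estimate then gives $\|\cL e^{t\cL}\|_{L^a\to L^a}\le1/((a-1)t)$.

\item[(F2)] \emph{Cheeger inequalities.} For the uniform law on $\Sp$ and for the standard Gaussian law, $\E|h-\E h|\le C\,\E|\nabla h|$. For a step function, $\E|\nabla h|$ is the integral of the absolute jumps against the weighted surface measure.

\item[(F3)] \emph{Anti-concentration} \cite{CW}. A nonzero polynomial $q$ of degree at most $D$ in a Gaussian vector satisfies $\Pr\{|q|\le t(\E q^2)^{1/2}\}\le CDt^{1/D}$. Hence $\E q^2\le C_D\,\E[q^2;\mathcal A]$ whenever $\Pr(\mathcal A)\ge1/2$.

\item[(F4)] \emph{Stability of signs.} If $L$ and $L'$ are affine and $\|L\|\ge1$, their signs differ with probability at most $C\|L-L'\|^{1/2}$. Indeed, by (F3) and Markov's inequality this probability is at most $Ct+\|L-L'\|/t$ for every $t>0$.

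\item[(F5)] \emph{Uniform convergence} \cite[Theorems 2.6.4 and 2.14.1]{VW}. Let $\phi$ be a square-integrable function of an example, and let $\mathcal A$ range over a class of sets of VC dimension $v$. The largest sampling error of $\phi\mathbf 1_{\mathcal A}$ on $M$ examples has mean at most $C\sqrt{v\,\E\phi^2/M}$. Intersections of two halfspaces in $\R^d$ have $v=O(d)$.

\item[(F6)] \emph{Approximation} (a consequence of \cite[Proposition 6]{Bach}). Let $R\ge2$ and $\eta\le1/2$. Let $f$ be $1$-Lipschitz and bounded by $2R$ on the ball of radius $R$ in $\R^n$. Then some $f_\mu$ with $\|\mu\|_1\le(R/\eta)^{C_n}$ is uniformly within $\eta$ of $f$ on that ball, where $C_n$ depends only on $n$.
\end{itemize}

\end{document}
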